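# Blind Decompression of Generalized Covariance Matrices from a Single Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian and Fisher information matrices often combine a population covariance $\Sigma$ with a diagonal matrix $D$ of curvature weights. When $D$ is scalar, deformed decompression predicts the spectrum of such a matrix from the spectrum of a submatrix. For unknown $D$, the task has been considered out of reach, because one observed law must determine two unknown ones. We ask what decompression conserves. We show that every spectral gap carries a sequence of *charges* that add under free multiplicative convolution. The first two are the mass beyond the gap and a Coulomb force across it. If the noise has a single bulk, it contributes no charge, so the observed charges are exactly those of $\Sigma$. When $\Sigma$ has finitely many distinct eigenvalues, the charges of one gap determine its spectral law up to scale. This gives an exact decompression map that requires neither $D$ nor the sample size, and allows $D$ to be indefinite. From the eigenvalues of a $p\times p$ submatrix, we estimate a generic population law at the optimal rate $1/p$.

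## 1 Introduction

Decompression methods estimate the spectrum of a matrix too large to form, using only the spectrum of a principal submatrix. Free decompression (FD) [1, 2] does this for matrices that are asymptotically free from the sampling projection. Deformed decompression (DD), introduced by Ameli, van der Heide, Hodgkinson and Mahoney [3], does it for sample covariance matrices.

The Hessians that motivate DD are generalized covariance matrices (GCMs),

$$
H=\frac1n\,\Sigma^{1/2}ZDZ^{\top}\Sigma^{1/2},\qquad Z\in\mathbb R^{p\times n}. \tag{1}
$$

For these, DD is an approximation whose error is controlled by the variance of the entries of $D$. Appendix F of [3] argues that no exact map is available, since the observed S-transform is a product containing two unknown factors.

DD is a Burgers flow, along which spectral bulks drift, spread and merge. This suggests a question: *what does the flow conserve, and do the conserved quantities depend on $D$?*

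The simplest instance of our answer is as follows. Suppose that $\Sigma$ has two eigenvalues $t_1>t_2$, and that they produce two bulks in the spectrum of $H$. Average $(x+y)/(x-y)$ over all eigenvalues $x$ in the upper bulk and $y$ in the lower one. In the large-dimensional limit, the result is exactly $(t_1+t_2)/(t_1-t_2)$. This holds however wide the bulks are, and for every $D$ for which $ZDZ^\top/n$ has a single nonnegative bulk.

**Contributions.** In this paper, we

- prove that the charges of a spectral gap are additive under free multiplicative convolution (Theorem 1);
- show that one gap determines a finitely supported population law, and derive an exact decompression map for GCMs with unknown $D$ (Theorem 4);
- reduce the recovery to a concave program when all gaps are open (Proposition 5);
- obtain the optimal estimation rate $1/p$ (Theorem 6);
- give a sharp sufficient condition for identifiability after the last gap closes (Proposition 7).

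Section 2 reviews earlier work. Section 3 develops the conservation law and the decompression map, and Section 4 treats estimation. Section 5 contains examples, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Background and Related Work

Recovering a population spectrum is well understood when the noise law is known. For $D=I$, Mestre [13] estimates finitely many population eigenvalues by contour integrals around separated bulks, with fluctuations of order $1/p$ [18]. Moment methods dispense with separation [5], and subordination methods handle a general known noise law [4]. Each of these estimators uses the noise law as an input.

Less is known about the blind problem. Ying gives numerical methods for sparse free deconvolution with an unknown noise level [19], and for two factors drawn from known one-parameter families [20]. In our setting, the unknown noise ranges over an infinite-dimensional class.

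Several of our tools have precedents. Conservation of the mass beyond a gap is the limiting form of the exact separation theorem of Bai and Silverstein [6]. Our continuation of subordination functions across a gap is close to an argument of Bercovici and Wang [8]. Studying integrals of the powers of a rational function through its inverse branches follows Duistermaat and van der Kallen [12] and Pakovich and Muzychuk [15]. Our bias estimate adapts the Gaussian interpolation of Bandeira, Boedihardjo and van Handel [7].

**Connection with Deformed Decompression.** It is classical that inviscid Burgers equations conserve the integrals of powers of their solutions [17]. One should therefore expect conserved periods along the DD flow. The point here is that these periods survive convolution with an *unknown* law, and that they determine the population. We have not found either fact in the literature.

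## 3 Blind Decompression

In (1), let $Z$ have independent standard Gaussian entries, let $\Sigma$ be positive definite, and let $D$ be real and diagonal. Suppose that $p/n\to c\in(0,\infty)$, and that the spectral distributions of $\Sigma$ and $D$ converge to compactly supported laws $\alpha$ and $\beta$. We write $\bar\mu$ for the mean of a law $\mu$, and assume throughout that $\bar\beta>0$.

The limiting spectral law of $H$ is

$$
\nu_c=\alpha\boxtimes\pi_c .
$$

Here the *noise law* $\pi_c$ is the limiting spectral law of $ZDZ^\top/n$, whose $j$th free cumulant is $c^{j-1}\int t^j\,d\beta$ [14]. The same limit holds for general i.i.d. standardized entries [11, 21]. As in [3], we assume that the submatrix and the full matrix share the population law $\alpha$. Decompression by a ratio $\tau$ is then the map $\nu_c\mapsto\nu_{\tau c}$.

The variance of $\nu_c$ is

$$
\operatorname{Var}(\nu_c)=\bar\beta^2\operatorname{Var}(\alpha)+c\,\bar\alpha^2\int t^2\,d\beta. \tag{2}
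$$

DD increases the variance by $c(\tau-1)\bar\alpha^2\bar\beta^2$, so it falls short by $c(\tau-1)\bar\alpha^2\operatorname{Var}(\beta)$. This bias persists at every matrix size and grows with $\tau$.

**The Charges of a Gap.** For a compactly supported law $\mu\ne\delta_0$ on $[0,\infty)$, put

$$
G_\mu(z)=\int\frac{\mu(dt)}{z-t},\qquad F_\mu(z)=zG_\mu(z)-1=\int\frac{t\,\mu(dt)}{z-t}.
$$

A *gap* of $\mu$ is a bounded component of $\mathbb R\setminus\operatorname{supp}\mu$. For real $s\notin\operatorname{supp}\mu$, define the *charges*

$$
q_k(\mu;s)=\frac1{2\pi i}\oint F_\mu(z)^k\,G_\mu(z)\,dz,\qquad k\ge0,
$$

where the contour surrounds the part of the support to the right of $s$ and no other part. The charges are constant on each gap, and dilating $\mu$ leaves the charges of its gaps unchanged. By the residue theorem, the first two are

$$
q_0(\mu;s)=\mu((s,\infty)),\qquad q_1(\mu;s)=\iint_{x>s>y}\frac{x+y}{x-y}\,\mu(dx)\,\mu(dy).
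$$

We call these the *mass* and the *force*. For $k\ge1$, the integrand is $O(z^{-2})$ at infinity, so $q_k(\mu;s)=0$ unless $s$ lies in a gap.

> **Theorem 1 (Additivity of Charges).** Let $\mu_1,\mu_2\ne\delta_0$ be compactly supported laws on $[0,\infty)$, and let $s$ lie in a gap of $\nu=\mu_1\boxtimes\mu_2$. There are real points $s_i\notin\operatorname{supp}\mu_i$ such that
> $$q_k(\nu;s)=q_k(\mu_1;s_1)+q_k(\mu_2;s_2)\qquad\text{for all }k\ge1.$$
> For $k=0$, the same identity holds modulo $1$.

**Corollary 2 (Conservation Law).** *If $\operatorname{supp}\mu_2$ is an interval, then each gap of $\mu_1\boxtimes\mu_2$ has the same charges $q_0,q_1,\dots$ as some gap of $\mu_1$. Distinct gaps correspond to distinct gaps, in the same order.*

Both statements are proved in Appendix A.

**The Decompression Map.** We apply the corollary under the following condition.

**Assumption 1 (Admissibility).** The law $\alpha$ consists of finitely many atoms in $(0,\infty)$, and $\operatorname{supp}\pi_c$ is an interval in $[0,\infty)$.

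The second requirement can always be met by taking a smaller submatrix, even when $D$ is indefinite. The next proposition is proved in Appendix B.

**Proposition 3.** *Let $c<1$. The support of $\pi_c$ is an interval if the support of $\beta$ is an interval, or if $c\,(\operatorname{diam}\operatorname{supp}\beta)^2\le\int t^2d\beta$.*

*Moreover, fix any $\beta$ and any $\alpha$ consisting of $r$ positive atoms. For all sufficiently small $c$, the triple $(\alpha,\beta,c)$ is admissible and $\nu_c$ has exactly $r-1$ gaps.*

Our main theorem needs only one of these gaps to be open. Let $S_\mu$ denote the S-transform, viewed as a power series at the origin.

> **Theorem 4 (One Gap Suffices).** Suppose that two admissible triples $(\alpha,\beta,c)$ and $(\alpha',\beta',c')$ have the same limiting law $\nu$, and that $\nu$ has a gap. Then $\alpha'$ is a dilate of $\alpha$. For every $\tau\ge1$, the two triples have the same decompression, given by
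> $$S_{\nu_{\tau c}}(w)=S_\nu(\tau w)\,\frac{S_\alpha(w)}{S_\alpha(\tau w)}. \tag{3}$$
> If $c=c'$, then $\beta'$ is the reciprocal dilate of $\beta$.

The proof is in Appendix C. The number of atoms need not be known. No condition is placed on the target ratio $\tau c$, so the large matrix may have a single bulk and may be indefinite. Formula (3) reduces to FD when $\alpha$ is a point mass, and to DD when $\beta$ is a point mass.

## 4 Recovering the Population

Write

$$
\alpha=\sum_{j=1}^r a_j\delta_{t_j},\qquad t_1>\dots>t_r>0,\qquad a_j>0.
$$

The $m$th gap of $\alpha$ is $(t_{m+1},t_m)$. For estimation, we fix the scale by setting $t_r=1$. The free parameters $\vartheta=(t_1,\dots,t_{r-1},a_1,\dots,a_{r-1})$ then range over an open set $\Theta$.

### 4.1 Separated Bulks

When all gaps are open, two charges per gap suffice.

**Proposition 5.** *Suppose that $(\alpha,\beta,c)$ is admissible and that $\nu_c$ has $r-1$ gaps, with forces $\Phi_1,\dots,\Phi_{r-1}$ listed from right to left. Then $a_1,\dots,a_r$ are the masses of the bulks of $\nu_c$. The numbers $g_j=\log(t_j/t_{j+1})$ form the unique maximizer, over $(0,\infty)^{r-1}$, of the strictly concave function*

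$$
E(g)-\sum_{m}\Phi_mg_m,\qquad E(g)=2\sum_{j<l}a_ja_l\log\sinh\frac{g_j+\dots+g_{l-1}}2.
$$

*In particular, for $r=2$ we have $t_1/t_2=(\Phi_1+a_1a_2)/(\Phi_1-a_1a_2)$.*

### 4.2 Finite Matrices

In this subsection, $\alpha$ and $\beta$ are the empirical spectral laws of the finite matrices $\Sigma$ and $D$, and $c=p/n$. We call a rational function *indecomposable* if it is not a composition of two rational functions of degree at least two. The function $F_\alpha$ has degree $r$. It is indecomposable whenever $r$ is prime, and for almost every $\vartheta$ in general (Appendix C.3).

**Theorem 6 (Optimal Rate).** *Fix $r\ge2$, a compact set $\Theta_0\subset\Theta$, and constants $M,\delta>0$. Suppose that $(\alpha,\beta,c)$ is admissible, with $\vartheta\in\Theta_0$, $\|D\|\le M$ and $M^{-1}\le c\le M$. Assume one of the following.*

*(a) The law $\nu_c$ has $r-1$ gaps, and we are given a point in each at distance at least $\delta$ from the support.*

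*(b) We are given such a point in one gap, and $F_\alpha$ is indecomposable throughout $\Theta_0$.*

*Then there is an estimator $\hat\vartheta$, computed from the eigenvalues of $H$ without using $D$ or $n$, such that*

$$
\mathbb E\,|\hat\vartheta-\vartheta|\le\frac{C(r,\Theta_0,M,\delta)}{p}.
$$

*For fixed $\tau$, substitution into (3) estimates each fixed moment of $\nu_{\tau c}$ with error $O_{\mathbb P}(1/p)$.*

The estimator matches empirical charges, and is described in Appendix D. Its rate cannot be improved when $\Theta_0$ has nonempty interior, even if $D$ is known and the data $\Sigma^{1/2}Z$ are observed. Indeed, replacing $t_1$ by $t_1(1+1/p)$ changes the law of the data by a Kullback–Leibler divergence of $O(np/p^2)=O(1)$, so Le Cam's two-point bound applies.

### 4.3 Merged Bulks

After the last gap closes, the population may still be identifiable through analytic continuation. Let $\varrho(\mu)$ be the radius of the largest disc about the origin to which $S_\mu$ extends meromorphically.

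**Proposition 7.** *Let $\alpha,\alpha'$ be finitely supported in $(0,\infty)$. Suppose that $(\alpha,\beta,c)$ and $(\alpha',\beta',c)$, not necessarily admissible, have the same limiting law. If*

$$
c\,\varrho(\alpha)<\min\{\varrho(\beta),\varrho(\beta')\}, \tag{4}
$$

*then $\alpha'$ is a dilate of $\alpha$, and both decompressions are given by (3). For every $c<1$, the conclusion can fail when equality holds in (4).*

For a law $\beta$ on $[0,\infty)$, we have $\varrho(\beta)\ge\bar\beta/\operatorname{diam}\operatorname{supp}\beta$. For a two-atom population, $\varrho(\alpha)=\bar\alpha/(t_1-t_2)$. These facts and Propositions 5 and 7 are proved in Appendix C.

## 5 Examples

**Hessian Matrices.** The logistic regression experiment in [3] has $\alpha=\frac12(\delta_4+\delta_1)$, weights in $[0,\frac14]$, and initial ratio $c=1/100$. Consider the corresponding model with weights independent of the data. By Proposition 3, it is admissible whenever $\int t^2d\beta\ge1/1600$. If the two bulks are separated, the average of $(x+y)/(x-y)$ across the gap is exactly $5/3$. Proposition 5 then returns $t_1/t_2=4$, and (3) removes the bias of DD.

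**Two Projections.** This example checks Theorem 1 in a case where both factors carry charge. Let $\mu_1$ and $\mu_2$ be Bernoulli laws with means $a,b<1$, and suppose that $u=a+b-1>0$. Their product $\nu$ has an isolated atom at $1$. Multiplying S-transforms shows that $w=F_\nu(z)$ satisfies $z=(a+w)(b+w)/(w(1+w))$. Hence

$$
F_\nu(z)=\frac u{z-1}+\frac{(1-a)(1-b)}u+O(z-1).
$$

The force across the gap below $1$ is the residue of $F_\nu(1+F_\nu)/z$ at $1$, namely

$$
u-u^2+2(1-a)(1-b)=a(1-a)+b(1-b).
$$

This is the sum of the forces of $\mu_1$ and $\mu_2$.

**A Spectrum Without a Gap.** Fix $c<1$ and a two-atom law $\alpha$ with $t_1<2t_2$. Put

$$
\beta=c\delta_1+(1-c)\delta_0,\qquad \alpha'=\delta_1,\qquad \beta'=c\alpha+(1-c)\delta_0.
$$

Both $(\alpha,\beta,c)$ and $(\alpha',\beta',c)$ give the law $\alpha\boxtimes\mathrm{MP}_1$ dilated by $c$. Both are admissible, as shown in Appendix B. By (2), their decompressions have variances that differ by $c^2(\tau-1)\operatorname{Var}(\alpha)$. The gap hypothesis in Theorem 4 therefore cannot be dropped.

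In this example $\varrho(\beta)=\infty$, and $F_{\beta'}=cF_\alpha$ gives $\varrho(\beta')=c\varrho(\alpha)$. This proves the last assertion of Proposition 7.

## 6 Conclusions

The charges of a spectral gap pass unchanged through multiplicative noise with a single bulk. For a finitely supported population, they supply the information needed to separate the two unknown factors of a GCM. Exact decompression is then possible from one spectrum, and the population can be estimated at the rate available when the curvature weights are known.

**Limitations.** Corollary 2 holds for general populations, but recovery requires some structure. If $c\le1$ and $\beta$ is supported on $[0,\infty)$, let $\beta_c$ be its free compression by the ratio $c$. Then $(\alpha,\beta,c)$ and $(\alpha\boxtimes\beta_c,\delta_1,c)$ have the same spectrum.

Theorem 6 assumes Gaussian data and deterministic weights. It gives rates for the population and for each moment of the target, but not for the target density. In case (b), the number of charges required is finite but not explicit. Uniform subsampling also perturbs the masses $a_j$ by order $p^{-1/2}$, an error separate from the one bounded here.

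We use only eigenvalues. If $\Sigma$ is known to be diagonal and the submatrix entries are available, the diagonal of $H$ gives a more direct estimate. We report no numerical experiments.

## Appendix A: The Conservation Law

We use multiplicative subordination ([9]; see [10, Theorem 2.4]), conjugated by $z\mapsto1/z$. Under the hypotheses of Theorem 1, there are analytic functions $\omega_1,\omega_2$ on $\mathbb C\setminus[0,\infty)$ that preserve each of $\mathbb C^+$, $\mathbb C^-$ and $(-\infty,0)$, and satisfy

$$
w:=F_\nu(z)=F_{\mu_1}(\omega_1(z))=F_{\mu_2}(\omega_2(z)),\qquad \omega_1(z)\,\omega_2(z)=z\,\frac{1+w}{w}. \tag{5}
$$

*Proof of Theorem 1.* The function $F_\nu$ is strictly decreasing on the gap. We may therefore move $s$ within the gap so that $F_\nu(s)\notin\{0,-1\}$.

We first continue $\omega_i$ through $s$. For $x\in\mathbb C^+$, the Cauchy–Schwarz inequality gives

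$$
-\Im F_\mu(x)=\Im x\int\frac{t\,\mu(dt)}{|x-t|^2}\ge\frac{\Im x\,|F_\mu(x)|^2}{\bar\mu}.
$$

Hence $0<\Im\omega_i(z)\le\bar\mu_i\,\Im(1/F_\nu(z))$ on $\mathbb C^+$. The right side tends to zero on a real interval around $s$. By Schwarz reflection, $\omega_i$ is analytic near $s$ and real on that interval.

Put $s_i=\omega_i(s)$, which is nonzero by (5). Since $\omega_i$ preserves the two half-planes, $\omega_i'(s)>0$. Thus $F_{\mu_i}=F_\nu\circ\omega_i^{-1}$ continues across an interval around $s_i$ with real values. Stieltjes inversion gives $s_i\notin\operatorname{supp}\mu_i$.

Next, define the one-forms

$$
\theta_k^\mu=F_\mu^kG_\mu\,dz=F_\mu^k(1+F_\mu)\,\frac{dz}z.
$$

Let $\mathcal C$ be the positively oriented circle $|z|=s$. On $\mathcal C$, the function $w$ avoids $0$ and $-1$, and the $\omega_i$ do not vanish. Logarithmic differentiation of (5) gives

$$
\frac{dz}z=\frac{d\omega_1}{\omega_1}+\frac{d\omega_2}{\omega_2}+\frac{dw}{w(1+w)}.
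$$

Multiplying by $w^k(1+w)$, we obtain

$$
\theta_k^\nu=\omega_1^*\theta_k^{\mu_1}+\omega_2^*\theta_k^{\mu_2}+w^{k-1}dw. \tag{6}
$$

The integral of $\theta_k^\mu/(2\pi i)$ around the whole support is $\delta_{k0}$. Since $\mathcal C$ surrounds the part of $\operatorname{supp}\nu$ to the left of $s$,

$$
\frac1{2\pi i}\int_{\mathcal C}\theta_k^\nu=\delta_{k0}-q_k(\nu;s). \tag{7}
$$

The curve $\omega_i(\mathcal C)$ travels from $s_i$ through $\mathbb C^+$ to a negative number, and returns through $\mathbb C^-$. Its winding number about $t\in\operatorname{supp}\mu_i$ is one if $t<s_i$, and zero otherwise. The integral of $\theta_k^{\mu_i}/(2\pi i)$ over this curve is therefore $\delta_{k0}-q_k(\mu_i;s_i)$.

Now integrate (6) over $\mathcal C$ and divide by $2\pi i$. The last term contributes zero if $k\ge1$, and an integer if $k=0$. ∎

*Proof of Corollary 2.* Since $\mu_2$ has no gap, $q_k(\mu_2;s_2)=0$ for $k\ge1$, and $q_0(\mu_2;s_2)\in\{0,1\}$. The masses $q_0(\nu;s)\in(0,1)$ and $q_0(\mu_1;s_1)\in[0,1]$ thus agree modulo $1$, and so are equal. In particular, $s_1$ lies in a gap of $\mu_1$. The gaps of a law are strictly ordered by their masses, which gives the last assertion. ∎

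## Appendix B: The Support of the Noise

For real $y\notin\operatorname{supp}\beta$, put

$$
\zeta(y)=cy+\bar\beta+\int\frac{t^2\,\beta(dt)}{y-t},\qquad \phi(y)=\int\frac{t^2\,\beta(dt)}{(y-t)^2}.
$$

In our normalization, Silverstein and Choi [16, Theorems 4.1 and 4.2] show that

$$
\mathbb R\setminus\operatorname{supp}\pi_c=\zeta(V),\qquad V=\{y\ne0:\ y\notin\operatorname{supp}\beta,\ \phi(y)<c\}.
$$

*Proof of Proposition 3.* Either hypothesis implies that $V$ misses the convex hull of $\operatorname{supp}\beta$. On each side of this hull, $\phi$ is monotone. If $0\notin\operatorname{supp}\beta$, then $\phi(0)=1>c$, so the condition $y\neq0$ removes no further point. Thus $V$ consists of two half-lines, and $\operatorname{supp}\pi_c$ is an interval.

Now let $\operatorname{supp}\beta\subset[-M,M]$. Then $V$ contains every $y$ with $|y|>M(1+c^{-1/2})$. Evaluating $\zeta$ at $\pm M(1+c^{-1/2})$ gives

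$$
\operatorname{supp}\pi_c\subset[\bar\beta-\epsilon,\bar\beta+\epsilon],\qquad\epsilon=M(c+2\sqrt c).
$$

Together with the first part, this proves admissibility for small $c$.

By the min–max principle, each quantile of $\nu_c$ then lies between $\bar\beta-\epsilon$ and $\bar\beta+\epsilon$ times the corresponding quantile of $\alpha$. For small $\epsilon$, there are consequently at least $r-1$ gaps. Corollary 2 allows no more. ∎

For the last example of Section 5, take $0<y<t_1$. Then $|y-t_j|<t_j$ for $j=1,2$, so $\phi(y)>c$ for $\beta'$. Likewise, $\phi>c$ on $(0,1)$ for $\beta$. In both cases $V$ misses the convex hull of the support and the weights are nonnegative, so both triples are admissible.

## Appendix C: The Spectral Curve of the Population

### C.1 Inverse Branches

The rational function $F_\alpha$ has degree $r$ and decreases strictly between its poles. It is an unramified $r$-fold covering of the circle $\mathbb R\cup\{\infty\}$ by itself.

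For real $w$ and $2\le j\le r$, let $x_j(w)$ be the solution of $F_\alpha(x)=w$ in $(t_j,t_{j-1})$. Let $x_1(w)$ be the solution on the arc running from $t_1$ through $\infty$ to $t_r$. These branches have the following properties.

1. As $w\to+\infty$, we have $x_j(w)\to t_j$.
2. The branch $x_1$ has a pole at $w=0$ and a zero at $w=-1$. The other branches are finite and nonzero at $w=0$.
3. Continuation once around the real circle, with $w$ increasing, sends $x_j$ to $x_{j+1}$, with indices taken modulo $r$.

By the definition of the S-transform, $S_\alpha(w)=(1+w)/(wx_1(w))$.

**Lemma 8.** *Let $\alpha,\alpha'$ be finitely supported in $(0,\infty)$, with branches $x_j$ and $x'_l$. If $x_1/x_j=x_1'/x_l'$ for some $j\ne1$ and some $l$, then $\alpha'$ is a dilate of $\alpha$.*

*Proof.* Necessarily $l\ne1$. The germs at $w=0$ of all the branches generate a Galois extension of $\mathbb C(w)$, whose automorphisms permute each family of branches. Let $\sigma$ be such an automorphism. By property 2, the germ $\sigma(x_1/x_j)$ has a pole at $0$ exactly when $\sigma x_1=x_1$. Similarly, $\sigma(x_1'/x_l')$ has a pole exactly when $\sigma x_1'=x_1'$.

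Thus $x_1$ and $x_1'$ have the same stabilizer. Since $w$ is a rational function of each, the Galois correspondence gives $\mathbb C(x_1)=\mathbb C(x_1')$. Hence $x_1'$ is a Möbius transform of $x_1$.

Following both branches along $[-1,0]$ shows that this transform fixes $\infty$ and $0$. Therefore $x_1'=\lambda x_1$, and $F_{\alpha'}(\lambda x)=F_\alpha(x)$. Comparing poles and residues proves the lemma. ∎

We now express the charges through these branches. Let $\Gamma$ be a simple contour in the right half-plane that surrounds $t_1,\dots,t_m$ and no other atom, where $1\le m<r$. Put

$$
Q_k=\frac1{2\pi i}\oint_\Gamma F_\alpha(x)^k\,\frac{dx}x.
$$

Then $Q_0=0$, and the charges of the $m$th gap are $q_k=Q_k+Q_{k+1}$. The charges therefore determine every $Q_k$.

For large $w>0$, the function $1-F_\alpha/w$ has zeros $x_1,\dots,x_m$ and poles $t_1,\dots,t_m$ inside $\Gamma$. The residue theorem and integration by parts give

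$$
\sum_{j=1}^m\log\frac{x_j(w)}{t_j}=-\frac1{2\pi i}\oint_\Gamma\log\Big(1-\frac{F_\alpha(x)}w\Big)\frac{dx}x=\sum_{k\ge1}\frac{Q_k}{k\,w^k}. \tag{8}
$$

**Lemma 9.** *If a gap of $\alpha$ and a gap of $\alpha'$ have the same charges, then $\alpha'$ is a dilate of $\alpha$, and the two gaps have the same index.*

*Proof.* Let the indices be $m$ and $m'$. By (8), there is a constant $C>0$ such that

$$
x_1\cdots x_m=C\,x_1'\cdots x'_{m'}.
$$

Continuation around the real circle gives $x_2\cdots x_{m+1}=C\,x_2'\cdots x'_{m'+1}$. Dividing the two identities yields $x_1/x_{m+1}=x_1'/x'_{m'+1}$, and Lemma 8 applies. Equality of the masses then gives $m=m'$. ∎

### C.2 Identifiability

*Proof of Theorem 4.* By Corollary 2, the gap of $\nu$ has the same charges as a gap of $\alpha$ and as a gap of $\alpha'$. Lemma 9 shows that $\alpha'$ is a dilate of $\alpha$.

The free cumulants of $\pi_c$ give $S_{\pi_c}(w)=S_\beta(cw)/(1+cw)$, so $S_{\pi_{\tau c}}(w)=S_{\pi_c}(\tau w)$. The S-transform is multiplicative, as a power series, for free variables with nonzero means [14, Lecture 18]. This does not require $\pi_{\tau c}$ to be supported on $[0,\infty)$. Hence

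$$
S_{\nu_{\tau c}}(w)=S_\alpha(w)\,S_{\pi_c}(\tau w)=S_\alpha(w)\,\frac{S_\nu(\tau w)}{S_\alpha(\tau w)}.
$$

Dilating $\alpha$ multiplies $S_\alpha$ by a constant, so the right side is the same for both triples. Finally, $\nu$ and $\alpha$ determine $\pi_c$. Given $c$, the free cumulants of $\pi_c$ determine all moments of $\beta$. ∎

*Proof of Proposition 5.* Corollary 2 matches the gaps of $\nu_c$ with those of $\alpha$ in order. This identifies the masses, and gives

$$
\Phi_m=\sum_{j\le m<l}a_ja_l\,\frac{t_j+t_l}{t_j-t_l}=\sum_{j\le m<l}a_ja_l\coth\frac{g_j+\dots+g_{l-1}}2=\frac{\partial E}{\partial g_m}.
$$

Since $(\log\sinh)''<0$, every term of $E$ is concave. The terms with $l=j+1$ already have a negative definite Hessian. The critical point is therefore the unique maximizer. ∎

*Proof of Proposition 7.* Equality of the limiting laws gives

$$
\frac{x_1(w)}{x_1'(w)}=\frac{S_\beta(cw)}{S_{\beta'}(cw)}.
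$$

By (4), the right side is meromorphic on a disc of radius greater than $\varrho(\alpha)$. A single-valued algebraic function is meromorphic, so $x_1$ is not single-valued on this disc. Some loop in the disc, avoiding the critical values of $F_\alpha$ and $F_{\alpha'}$, therefore carries $x_1$ to a branch $x_j$ with $j\ne1$.

The same loop carries $x_1'$ to some $x_l'$ and leaves the ratio unchanged. Thus $x_1/x_j=x_1'/x_l'$, and Lemma 8 applies. The derivation of (3) did not use admissibility. Sharpness was shown in Section 5. ∎

To bound $\varrho(\beta)$ for $\beta$ on $[0,\infty)$, let the convex hull of its support have centre $y_0$ and length $\ell$. The function $F_\beta/\bar\beta$ is the Cauchy transform of a probability measure on this interval, so

$$
\Re\big((y-y_0)F_\beta(y)\big)\ge\bar\beta/2\qquad\text{for }|y-y_0|>\ell/2.
$$

In this region, the only zero of $F_\beta$ is the simple zero at infinity. By Rouché's theorem, $F_\beta$ takes each value $w$ with $|w|<\bar\beta/\ell$ exactly once there. Hence $\varrho(\beta)\ge\bar\beta/\ell$.

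For two atoms, put $d=t_1-t_2$. The quadratic equation $F_\alpha(x)=w$ has discriminant $d^2w^2+2d(a_1t_1-a_2t_2)w+\bar\alpha^2$. Its two roots are nonreal conjugates of modulus $\bar\alpha/d$, so $\varrho(\alpha)=\bar\alpha/d$.

### C.3 Infinitesimal Identifiability

**Lemma 10.** *Suppose that $F_\alpha$ is indecomposable. If all charges of the $m$th gap have zero derivative in a direction $\dot\vartheta$, then $\dot\vartheta=0$.*

*Proof.* Write $F=F_\alpha$ and $f(x)=-\dot F(x)/(xF'(x))$, so that $\dot x_j/x_j=f(x_j)$ at fixed $w$. For large $w$, the series (8) converges uniformly on a complex neighbourhood of $\vartheta$. We may therefore differentiate it, which shows that

$$
f(x_1)+\dots+f(x_m)\quad\text{is constant in }w. \tag{9}
$$

Continuing around the real circle and subtracting gives $f(x_1)=f(x_{m+1})$.

The embedding $x_1\mapsto x_{m+1}$ thus fixes $\mathbb C(w,f(x_1))$ pointwise, so this is a proper subfield of $\mathbb C(x_1)$. By Lüroth's theorem and indecomposability, it equals $\mathbb C(w)$. All the $f(x_j)$ are then equal, and (9) forces $f$ to be a constant $\kappa$.

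We now have $\dot F=-\kappa xF'$. Because $t_r=1$ is fixed, $\dot F$ has no double pole at $t_r$, whereas $xF'$ does. Hence $\kappa=0$, so $\dot F=0$ and $\dot\vartheta=0$. ∎

We also verify that indecomposability is generic. Rational maps of degree $r$ form a variety of dimension $2r+1$. Compositions of maps of degrees $d_1,d_2\ge2$, with $d_1d_2=r$, form a constructible subset of dimension at most $2d_1+2d_2-1<2r+1$. This subset is invariant under Möbius changes of $x$, and such a change puts a generic map in the form $F_\alpha$ with complex $\vartheta$. The decomposable parameters therefore lie in a proper algebraic subset, which has measure zero in $\Theta$.

## Appendix D: Error Analysis

Throughout this appendix, $\alpha$, $\beta$ and $c$ are the finite-size quantities of Section 4.2.

**Lemma 11.** *For every smooth compactly supported function $f$, with Fourier transform $\hat f$,*

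$$
\mathbb E\Big|\frac1p\operatorname{Tr}f(H)-\int f\,d\nu_c\Big|\le\frac Cp\int(1+|\xi|^3)\,|\hat f(\xi)|\,d\xi,
$$

*where $C$ depends only on bounds for $\|\Sigma\|$, $\|D\|$, $c$ and $1/c$.*

*Proof.* By Fourier inversion, it suffices to treat $e^{i\xi x}$. By orthogonal invariance, we may take $\Sigma$ diagonal. Write $H=YDY^\top$ and $U_v=e^{iv\xi H}$ for $0\le v\le1$.

For a deterministic matrix $K$, the gradient of $\operatorname{Tr}(KU_v)$ in $Y$ has norm at most $2|\xi|\,\|K\|\,\|YD\|_F$. The entries of $Y$ are independent Gaussians with variance $O(1/n)$, and $\mathbb E\|YD\|_F^4=O(n^2)$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}\operatorname{Tr}(KU_v)\le C\xi^2\|K\|^2. \tag{10}
$$

Taking $K=I$ bounds the fluctuation.

To bound the bias, replace $\Sigma$ and $D$ by $\Sigma\oplus\Sigma$ and $D\oplus D$. Label the two copies of each row and column by signs $\varepsilon_j$ and $\varepsilon_l$. For $0\le u\le1$, let $Y$ be a $2p\times2n$ matrix of independent centered Gaussians with variances

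$$
\Sigma_{jj}\,\frac{1+u\,\varepsilon_j\varepsilon_l}{2n}.
$$

At $u=1$, this gives two independent copies of the original model. At $u=0$, it gives model (1) at twice the size. The bound (10) holds uniformly in $u$.

Gaussian interpolation gives

$$
\frac d{du}\,\mathbb E\operatorname{Tr}U_1=\frac1{4n}\sum_{j,l}\varepsilon_j\varepsilon_l\Sigma_{jj}\,\mathbb E\,\partial_{jl}^2\operatorname{Tr}U_1,
$$

where $\partial_{jl}=\partial/\partial Y_{jl}$. With $W=YD$, Duhamel's formula yields

$$
\partial_{jl}^2\operatorname{Tr}U_1=2i\xi D_{ll}(U_1)_{jj}-2\xi^2\int_0^1\Big[(U_v)_{jj}(W^\top U_{1-v}W)_{ll}+(U_vW)_{jl}(U_{1-v}W)_{jl}\Big]dv.
$$

We sum each of the three terms against $\varepsilon_j\varepsilon_l\Sigma_{jj}$. The first vanishes because $\sum_l\varepsilon_lD_{ll}=0$. The last is at most $\|\Sigma\|\,\|W\|_F^2$ in modulus, by Cauchy–Schwarz.

The middle term sums to a product $AB$, where $A=\sum_j\varepsilon_j\Sigma_{jj}(U_v)_{jj}$ and $|B|\le\|W\|_F^2$. Exchanging the two copies in both the rows and the columns preserves the law of $Y$ and changes the sign of $A$. Thus $\mathbb EA=0$, and (10) gives $\mathbb E|AB|\le C|\xi|n$.

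It follows that $|\frac d{du}\mathbb E\operatorname{Tr}U_1|\le C(1+|\xi|^3)$. Doubling the model therefore changes the expected normalized trace by at most $C(1+|\xi|^3)/p$. Under repeated doubling, these errors form a geometric series, while the spectral law converges to $\nu_c$. This bounds the bias. ∎

*Proof of Theorem 6.* We first estimate the charges. The support of $\nu_c$ lies in $[0,L]$, where $L$ depends only on $\Theta_0$ and $M$. A given gap point $s$ then lies in $[\delta,L]$. Choose a smooth compactly supported cutoff $\chi$ that equals one on $\{x\in[0,L]:|x-s|\ge\delta\}$ and vanishes within distance $\delta/2$ of $\pm s$. Its support and derivatives can be bounded in terms of $L$ and $\delta$ alone.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $H$, and define

$$
\hat G(z)=\frac1p\sum_{j=1}^p\frac{\chi(\lambda_j)}{z-\lambda_j},\qquad \hat q_k=\delta_{k0}-\frac1{2\pi i}\oint_{|z|=s}\big(z\hat G(z)-1\big)^k\hat G(z)\,dz.
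$$

On this circle, $\hat G$ and $G_{\nu_c}$ are uniformly bounded, and Lemma 11 gives $\mathbb E|\hat G-G_{\nu_c}|\le C/p$ uniformly in $z$. By (7),

$$
\mathbb E\,|\hat q_k-q_k(\nu_c;s)|\le C_k/p. \tag{11}
$$

By Corollary 2, the quantities being estimated are charges of $\alpha$.

In case (a), let $\mathcal Q(\vartheta)$ list the masses and forces of all $r-1$ gaps. The proof of Proposition 5 shows that $\mathcal Q$ is injective, with injective differential.

In case (b), let $\mathcal Q(\vartheta,m)$ list the charges $q_0,\dots,q_N$ of the $m$th gap, with $N$ chosen as follows. Each charge is a sum of residues, and hence a rational function of $\vartheta$ whose denominator does not vanish on $\Theta$. For each pair $m,m'$, apply Hilbert's basis theorem to the numerators of

$$
q_k(\vartheta,m)-q_k(\vartheta',m'),\qquad k\ge0.
$$

Apply it also to the numerators of the derivatives $dq_k(\vartheta,m)\dot\vartheta$, viewed as polynomials in $(\vartheta,\dot\vartheta)$. We obtain $N=N(r)$ such that, in each family, vanishing for $k\le N$ implies vanishing for all $k$. By Lemma 9, $\mathcal Q$ is injective. By Lemma 10, its differential is injective on $\Theta_0$.

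In either case, let $\hat\vartheta\in\Theta_0$ minimize $|\mathcal Q-\hat q|$, minimizing also over $m$ in case (b). The values of $\mathcal Q$ at the minimizer and at the true parameter differ by at most twice the error in $\hat q$. A smooth map that is injective on a compact set, and has injective differential there, has a Lipschitz inverse on the image of that set. The bound on $\mathbb E|\hat\vartheta-\vartheta|$ now follows from (11).

Finally, (3) expresses the $k$th moment of $\nu_{\tau c}$ as a rational function of the first $k$ moments of $\alpha$ and $\nu_c$. Its denominator involves only $\bar\alpha$ and $\bar\nu_c$, which satisfy $\bar\alpha\ge1$ and $\bar\nu_c\ge\delta\min_ja_j$. By Lemma 11, the statistic $p^{-1}\sum_j\chi(\lambda_j)\lambda_j^k$ estimates the $k$th moment of $\nu_c$ with error $O_{\mathbb P}(1/p)$. Substituting these estimates and $\hat\vartheta$ proves the last assertion. ∎
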